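# Second Opinion: Pooling Runs of k-means++

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-means++ seeding is the standard initialization for $k$-means clustering, and it is routinely run several times. However, one run can cost $\Theta(\log k)$ times the optimum, and so can the best of polynomially many runs. In this paper, we determine what repetition achieves when the centers of the runs are pooled. We prove that two runs suffice: on every dataset, the union of two independent runs has expected cost at most $3+\sqrt5<5.24$ times the optimum, and it can be reduced to $k$ centers at a constant-factor loss. With $t\ge2$ runs, the worst-case ratio of the pool is $2+\Theta(1/t)$, uniformly in $k\ge 2$. Additionally, the ratio stays constant when the runs see disjoint random parts of the data, so that together they do the work of a single run. Finally, we show that the logarithm returns if the second run is cut short, or if the runs are pooled after Lloyd's iterations.

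## 1 Introduction

The $k$-means++ algorithm (Arthur & Vassilvitskii, 2007) is among the most widely used randomized procedures in machine learning. It draws $k$ centers from the data, each with probability proportional to its squared distance from the earlier ones. Its expected cost is $O(\log k)$ times the optimal cost $\mathrm{OPT}$, and this bound is tight.

In practice the algorithm is restarted several times, and Arthur and Vassilvitskii asked whether several trials give an asymptotically better guarantee. For the rule that keeps the best trial, the answer is negative: on some datasets, polynomially many runs all cost $\Omega(\log k)\cdot\mathrm{OPT}$ with high probability (Brunsch & Röglin, 2013). This leaves open whether the runs contain a good solution *between them*. Several successful heuristics recombine centers from different runs, but to our knowledge no bound below the logarithmic one was known for any constant number of runs.

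The main difficulty is that the runs do not communicate. A single run that continues for $2k$ draws has constant ratio, because its later draws are attracted to the clusters that it missed. An independent second run does not know what the first one missed. It has no spare draw, and it may miss the same clusters.

In this paper, we show that the expected cost of these shared mistakes is always $O(\mathrm{OPT})$. A run that misses $W$ clusters has wasted exactly $W$ draws, and it is unlikely to waste many draws while a given cluster remains expensive. Consequently, for each fixed cluster, $W$ times its excess cost has expectation $O(\mathrm{OPT})$. The Cauchy–Schwarz inequality turns this fact into a bound for two runs that does not depend on $k$.

The resulting ratio is $3+\sqrt5$, which is below the exact worst-case ratio of one run for every $k\ge3$. We further prove that the ratio for $t$ runs converges to $2$ at the tight rate $1/t$, and we extend the constant guarantee to runs on a random partition of the data. Two families of hard instances show how the runs must be pooled. Dropping the last $j$ draws of the second run gives ratio $\Theta(\log(j+2))$. Pooling the outputs of Lloyd's algorithm gives ratio $\Omega(\log k)$ even with $e^{\Omega(\sqrt k)}$ runs.

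## 2 Related Work

**Analysis of one run.** Dasgupta (2013) gave a potential-function proof of the $O(\log k)$ bound, and Makarychev et al. (2020) lowered its leading constant to $5$. Kaplan & Naori (2026) lowered it to $(3+\sqrt5)/2$ by balancing the sampling mass of each cluster. Reddy (2026) determined the exact ratio, which is $185/32$ for $k=3$ and $2+2H_{k-1}$ for $k\ge19$, where $H_j$ is the $j$th harmonic number. We use Dasgupta's potential, restricted to a subset of the clusters, and the one-cluster estimates of Makarychev et al. and of Kaplan and Naori.

**Removing the logarithm.** Lower bounds for the best of many runs hold even in the plane (Bhattacharya et al., 2016). Constant ratios are known when one run makes $\Omega(k)$ extra draws (Aggarwal et al., 2009; Wei, 2016; Kaplan & Naori, 2026) or is followed by local search (Lattanzi & Sohler, 2019; Choo et al., 2020). These methods adapt their extra draws to the first $k$. Rozhoň (2026) obtains a constant ratio with constant probability when $k$ is random. Our results concern a fixed $k$ and unmodified, independent runs. They do not improve the best ratios known for $k$-means by other algorithms.

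**Combining restarts.** Pooling is an established heuristic. Bradley & Fayyad (1998) cluster the centroids found on several subsamples, Fränti (2000) and Baldassi (2022a) recombine solutions in evolutionary algorithms, and Baldassi (2022b) merges clusterings of random parts of the data. These works evaluate solution quality empirically. For arbitrary partitions, Ailon et al. (2009) obtain a constant-factor summary by drawing $O(k\log k)$ centers in each part.

## 3 Background

**Clustering.** Let $X$ be a multiset of $n$ points in $\mathbb R^d$. For a set of centers $C$, write $D(x,C)=\min_{c\in C}\|x-c\|$ and $\mathrm{cost}(P,C)=\sum_{x\in P}D(x,C)^2$. Let $\mathrm{OPT}$ be the minimum of $\mathrm{cost}(X,C)$ over sets of $k$ centers. We assume $\mathrm{OPT}>0$, since otherwise every full run has cost zero.

Fix optimal clusters $P_1,\dots,P_k$, with sizes $n_i$, centroids $\mu_i$ and costs $\phi_i=\mathrm{cost}(P_i,\{\mu_i\})$. Then $\sum_i\phi_i=\mathrm{OPT}$, and for every $c$,
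$$\mathrm{cost}(P_i,\{c\})=\phi_i+n_i\|c-\mu_i\|^2.\tag{1}$$
In particular, a uniformly random point of $P_i$ serves $P_i$ at expected cost $2\phi_i$.

**Seeding.** A *run* draws its first center uniformly from $X$. Given the current centers $C$, it draws $x$ with probability $D(x,C)^2/\mathrm{cost}(X,C)$. It makes $k$ draws unless stated otherwise. If the cost reaches zero, the remaining draws repeat the first center. A run on an empty dataset draws nothing. For independent runs $C^{(1)},\dots,C^{(t)}$, define
$$R(k,t)=\sup_{d,X}\ \frac{\mathbb E\,\mathrm{cost}\big(X,C^{(1)}\cup\dots\cup C^{(t)}\big)}{\mathrm{OPT}}.$$

### 3.1 Structure of a Run

We follow the bookkeeping of Kaplan & Naori (2026). Let $P$ be a cluster with optimal one-center cost $\phi$. A *rule with constant $\kappa\ge2$* assigns, for each nonempty $C$, weights $0\le g(x)\le D(x,C)^2$ to the points of $P$. Their total $U$ is called the *excess* of $P$, and we require:

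- **(R1)** $U$ does not increase when centers are added;
- **(R2)** $\mathrm{cost}(P,C)\le U+\kappa\phi$;
- **(R3)** $\sum_{x\in P}g(x)\,\mathrm{cost}(P,C\cup\{x\})\le\kappa\phi\,U$.

We use two rules. The *plain rule* takes $g(x)=D(x,C)^2$ and has $\kappa=5$. Here (R1) and (R2) are immediate, and (R3) is the one-cluster lemma of Makarychev et al. (2020). The *balanced rule* of Kaplan and Naori has constant
$$\alpha=(3+\sqrt5)/2,$$
and is given in Lemma A.1.

The first draw *settles* its cluster. A later draw $x$ from an unsettled cluster settles it with probability $g(x)/D(x,C)^2$, using a coin that exists only in the analysis. All other draws, including repeats, are *wasted*. After $k$ draws, the number of unsettled clusters therefore equals the number of wasted draws.

## 4 Second Opinion – Pool

> **Algorithm 1: Pool**
>
> **input** dataset $X$, cluster number $k$, number of runs $t$
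>
> 1. Perform $t$ independent runs $C^{(1)},\dots,C^{(t)}$ on $X$.
> 2. Set $S\leftarrow C^{(1)}\cup\dots\cup C^{(t)}$.
> 3. Move each point of $X$ to its nearest point of $S$, obtaining a weighted dataset $X'$.
> 4. **return** a $\gamma$-approximate $k$-means solution $T$ for $X'$.

### 4.1 Assembly Algorithm

Lines 3 and 4 are the standard reduction to $k$ centers (Guha et al., 2003). Each run already tracks the nearest center of every point, so lines 1–3 take $O(tnkd)$ time. The dataset $X'$ has at most $tk$ locations. Any constant-factor algorithm for weighted $k$-means can be used on it, for example that of Jain & Vazirani (2001).

### 4.2 Theoretical Analysis

Our main theorem makes no assumption on the data.

**Theorem 4.1 (Main Theorem).** *For every dataset and every $k$, two independent runs satisfy*
$$\mathbb E\,\mathrm{cost}\big(X,C^{(1)}\cup C^{(2)}\big)\le(3+\sqrt5)\,\mathrm{OPT}.$$

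**Corollary 4.2.** *For $t=2$, the best subset of at most $k$ centers of $S$ has expected cost at most $12\,\mathrm{OPT}$. The output of Algorithm 1 has expected cost at most $32\gamma\,\mathrm{OPT}$.*

Both statements are proved in Appendix A. The proof has two further consequences.

- **Expected distances:** a single run satisfies $\sum_x\big(\mathbb E\,D(x,C)\big)^2\le4\alpha\,\mathrm{OPT}$. The logarithm in $\sum_x\mathbb E\,D(x,C)^2$ thus comes from the variance of the distances.
- **Other objectives:** Kaplan and Naori give weights satisfying (R2) and (R3) with $\kappa=2$ for metric $k$-median, and with $\kappa<4.39$ for metric $k$-means. Scaling these weights down to total $(\mathrm{cost}(P,C)-\kappa\phi)_+$ gives (R1). In both settings a uniform point serves its cluster at expected cost at most $\kappa\phi$, and our proof uses no other geometry. Two runs therefore have ratio at most $4$ and $8.78$, respectively.

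### 4.3 Discussions on the Number of Runs

Further runs lower the ratio toward $2$, which is the ratio of a uniformly random center for one cluster.

**Theorem 4.3.** *For all $k\ge2$ and $t\ge2$,*
$$2+\frac{2}{et}\le R(k,t)\le2+\frac{705}{t-1}.$$
*Moreover, $R(k,2)\ge5/2$.*

The proof is in Appendix B. We have not optimized the constant $705$.

## 5 SplitPool

The runs in Algorithm 1 each read the whole dataset. SplitPool instead sends every point independently to one of $M$ parts $X^{(1)},\dots,X^{(M)}$, chosen uniformly. It performs one run with $k$ draws on each part, and lets $S$ be the union of the results. The runs can proceed in parallel and compute at most $nk$ distances in total. Lines 3 and 4 then apply as before, with an additional pass for the weights.

**Theorem 5.1.** *For every dataset, every $k$ and every $M\ge2$, SplitPool satisfies $\mathbb E\,\mathrm{cost}(X,S)\le55\,\mathrm{OPT}$.*

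For $M=1$ the worst-case ratio is $\Theta(\log k)$, so dividing the data at random improves the guarantee. No lower bound on the cluster sizes is needed. Small clusters may be split very unevenly or be absent from a part, and handling them is the main work in Appendix C.

## 6 Hard Instances

**On short runs.** Within one run, $\varepsilon k$ extra draws give a constant ratio for any fixed $\varepsilon>0$. In contrast, an independent second run needs all but a constant number of its $k$ draws.

**Theorem 6.1.** *Let $0\le j\le k-1$. The worst-case expected ratio for the union of two independent runs, with $k$ and $k-j$ draws, lies between $2(1+H_j)$ and $\alpha(2+H_j)$.*

**On converged runs.** Lloyd's algorithm never increases the cost of a run. However, it can move a well-placed center away from the same cluster in every run, so that the runs come to share an expensive mistake.

**Theorem 6.2.** *For every sufficiently large $k$ there is a dataset with the following property. Apply Lloyd's algorithm to each of $t$ independent runs and pool the resulting centers. With probability at least $1-2te^{-\sqrt k/8}$, the pool costs at least $\frac{\ln k}{200}\,\mathrm{OPT}$.*

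Applying Lloyd's algorithm after Algorithm 1 preserves Corollary 4.2. For a worst-case guarantee, the seeds should therefore be pooled first. The proofs are in Appendices D and E.

## 7 Conclusions and Future Works

Two independent runs of $k$-means++ contain a constant-factor solution in expectation, even on datasets where each run alone is almost certain to be poor. The same holds for runs on a random partition, and $t$ runs on the full data have worst-case ratio $2+\Theta(1/t)$.

**Towards exact constants.** We leave $R(k,2)$ between $5/2$ and $3+\sqrt5$. Our analysis ignores improvements to a cluster after it is settled, and tracking them as in Reddy (2026) may narrow this gap. Our results also do not cover the greedy variant of $k$-means++.

## A Proof of Theorem 4.1

The proof has three steps:

- **Step 1 (The balanced rule):** we verify the rule with constant $\alpha$;
- **Step 2 (Excess of fixed clusters):** we bound the excess of clusters chosen before the run, weighted by the number of wasted draws;
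- **Step 3 (Proof of Theorem 4.1):** we sum over the clusters and use independence.

**Notations.** Fix a rule with constant $\kappa$. At any time in a run:

- $W$ is the number of wasted draws so far.
- $U_i$ is the excess of $P_i$ if it is unsettled, and $0$ otherwise.
- $Y_i$ is the cost that $P_i$ had just after it was settled, and $0$ if it is unsettled.
- $A_i$ equals $Y_i$ if $P_i$ is settled and $\kappa\phi_i$ otherwise, and $A=\sum_iA_i$.

These symbols denote final values unless a time is specified. Let $h_i$ be the probability that $P_i$ is eventually settled. By (R2), at all times,
$$\mathrm{cost}(P_i,C)\le A_i+U_i.\tag{2}$$
Given the past, and given that the next draw settles $P_i$, the expectation of $Y_i$ is at most $\kappa\phi_i$. This follows from (R3), or from (1) for the first draw. Hence
$$\mathbb E\,Y_i\le\kappa\phi_ih_i,\qquad\mathbb E\,A_i\le\kappa\phi_i,\tag{3}$$
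and the second bound holds after every draw.

### A.1 Step 1 (The balanced rule)

The following construction is due to Kaplan & Naori (2026). We include a short proof.

**Lemma A.1.** *There is a rule with constant $\alpha$ and excess $U=(\mathrm{cost}(P,C)-\alpha\phi)_+$.*

*Proof.* This value of $U$ satisfies (R1) and (R2). Write $w(x)=D(x,C)^2$. If $\mathrm{cost}(P,C)\le\alpha\phi$, take $g=0$. If $\phi=0$, take $g=w$. In both cases (R3) is trivial. Otherwise, choose $\theta>0$ with $\sum_{x\in P}(w(x)-\theta)_+=\alpha\phi$, and take $g=\min(w,\theta)$.

Let $\langle\cdot\rangle$ denote the average over $P$, and put $\sigma^2=\phi/|P|$, so that $\langle w\rangle=\langle g\rangle+\alpha\sigma^2$. Since $\sqrt w$ is $1$-Lipschitz, its variance over $P$ is at most half the average of $\|x-y\|^2$ over pairs, which is $\sigma^2$. Together with Cauchy–Schwarz, this gives
$$\langle g\rangle+(\alpha-1)\sigma^2\le\langle\sqrt w\rangle^2\le\big\langle\max(w,\theta)\big\rangle\Big\langle\frac{w}{\max(w,\theta)}\Big\rangle=(\theta+\alpha\sigma^2)\frac{\langle g\rangle}{\theta}.$$
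Thus $\theta/\langle g\rangle\le\alpha/(\alpha-1)$. By (1) and $g\le\theta$,
$$\frac1U\sum_{x\in P}g(x)\,\mathrm{cost}(P,\{x\})\le\phi+\frac{\theta\phi}{\langle g\rangle}\le\Big(1+\frac{\alpha}{\alpha-1}\Big)\phi=\alpha\phi,$$
where the last equality is $\alpha^2-3\alpha+1=0$. ∎

### A.2 Step 2 (Excess of fixed clusters)

**Lemma A.2.** *Fix $J\subseteq[k]$. Let $u$ be the number of unsettled clusters in $J$, and let $U_J=\sum_{i\in J}U_i$. For a run of any length,*
$$\mathbb E\,[W\,U_J/u]\le\kappa H_{|J|}\,\mathrm{OPT},$$
*where $0/0=0$. In particular, for every $i$,*
$$\mathbb E\,[W\,U_i]\le\kappa\,\mathrm{OPT}.\tag{4}$$

*Proof.* Consider the potential $\Psi=W\,U_J/u+A\,H_u$. After the first draw, $W=0$, so $\mathbb E\,\Psi\le\kappa H_{|J|}\mathrm{OPT}$ by (3). We show that no later draw increases $\Psi$ in expectation.

Let $\Phi=\mathrm{cost}(X,C)$ be the current cost. If $u=0$ or $\Phi=0$, then $\Psi$ does not change. Otherwise there are three cases, and by (R1) no $U_i$ increases in any of them.

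1. *The draw is wasted.* This has probability $(\Phi-\sum_iU_i)/\Phi\le A/\Phi$, by (2). The values $A$ and $u$ are unchanged, and $\Psi$ increases by at most $U_J/u$.

2. *The draw settles a cluster outside $J$.* The values $W$ and $u$ are unchanged, and $A$ does not increase in conditional expectation. Neither does $\Psi$.

3. *The draw settles a cluster in $J$.* This has probability $U_J/\Phi$, and the cluster is then $P_i$ with probability $U_i/U_J$. If $u=1$, the first term of $\Psi$ becomes zero. If $u\ge2$, its conditional expectation is at most
$$\frac{W}{u-1}\Big(U_J-\frac{\sum_{i\in J}U_i^2}{U_J}\Big)\le\frac{W\,U_J}{u},$$
because $\sum_{i\in J}U_i^2\ge U_J^2/u$. The second term has conditional expectation at most $AH_{u-1}=AH_u-A/u$.

The expected change is therefore at most $\frac A\Phi\cdot\frac{U_J}u-\frac{U_J}\Phi\cdot\frac Au=0$. ∎

The proof uses neither the optimality nor the number of the clusters. It holds for any partition of the data, with $\mathrm{OPT}$ replaced by the sum of the optimal one-center costs of the parts.

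### A.3 Step 3 (Proof of Theorem 4.1)

**Lemma A.3.** *A run with $k$ draws satisfies $\sum_i\big(\mathbb E\sqrt{U_i}\big)^2\le\kappa\,\mathrm{OPT}$.*

*Proof.* Let $I_i$ indicate that $P_i$ ends unsettled, and put $\pi_i=\mathbb E[I_i/W]$. Since $\sum_iI_i=W$, we have $\sum_i\pi_i\le1$. Also $\sqrt{U_i}=\sqrt{WU_i}\cdot\sqrt{I_i/W}$. By Cauchy–Schwarz and (4),
$$\big(\mathbb E\sqrt{U_i}\big)^2\le\mathbb E[WU_i]\;\pi_i\le\kappa\,\mathrm{OPT}\cdot\pi_i.\tag{5}$$
Summing over $i$ proves the lemma. ∎

*Proof of Theorem 4.1.* Use the balanced rule, with independent coins for the two runs. Let $Z_i=Y_i^{(1)}$ if the first run settles $P_i$, and $Z_i=A_i^{(2)}$ otherwise. By (3) and independence,
$$\mathbb E\,Z_i\le\alpha\phi_ih_i+\alpha\phi_i(1-h_i)=\alpha\phi_i.$$
If either run settles $P_i$, the pool serves it at cost at most $Z_i$. If neither does, then $Z_i=\alpha\phi_i$, and (2) bounds its cost by $Z_i+\min(U_i^{(1)},U_i^{(2)})$. Hence
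$$\mathbb E\,\mathrm{cost}\big(X,C^{(1)}\cup C^{(2)}\big)\le\alpha\,\mathrm{OPT}+\sum_i\mathbb E\min\big(U_i^{(1)},U_i^{(2)}\big).\tag{6}$$
A minimum is at most the geometric mean, so independence gives
$$\mathbb E\min\big(U_i^{(1)},U_i^{(2)}\big)\le\big(\mathbb E\sqrt{U_i}\big)^2.\tag{7}$$
By Lemma A.3, the right side of (6) is at most $2\alpha\,\mathrm{OPT}$. ∎

For the claim on expected distances, convexity of the norm and (2) give
$$\sum_{x\in P_i}\big(\mathbb E\,D(x,C)\big)^2\le\Big(\mathbb E\sqrt{\mathrm{cost}(P_i,C)}\Big)^2\le2\,\mathbb E A_i+2\big(\mathbb E\sqrt{U_i}\big)^2,$$
and the right side sums to at most $4\alpha\,\mathrm{OPT}$.

*Proof of Corollary 4.2.* Let $\Phi=\mathrm{cost}(X,S)$. For $x\in P_i$ we have $D(\mu_i,S)\le\|x-\mu_i\|+D(x,S)$. Choose a point of $S$ nearest to each $\mu_i$. By (1) and Minkowski's inequality, these points have cost at most $\mathrm{OPT}+(\sqrt{\mathrm{OPT}}+\sqrt\Phi)^2$.

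By Minkowski's inequality again, replacing $X$ by $X'$ changes the square root of the cost of any solution by at most $\sqrt\Phi$. Therefore
$$\sqrt{\mathrm{cost}(X,T)}\le\sqrt\Phi+\sqrt\gamma\,\big(\sqrt{\mathrm{OPT}}+\sqrt\Phi\big)\le\sqrt\gamma\,\big(\sqrt{\mathrm{OPT}}+2\sqrt\Phi\big).$$
Theorem 4.1 and Jensen's inequality give the ratios $1+(1+\sqrt{2\alpha})^2<12$ and $\gamma(1+2\sqrt{2\alpha})^2<32\gamma$. ∎

## B Proof of Theorem 4.3

### B.1 Upper bound

We use the plain rule, so $h_i$ is the probability that a run draws a point of $P_i$. The first lemma shows that rarely sampled clusters are cheap. The second shows that frequently sampled clusters soon receive a good center.

**Lemma B.1.** *There are numbers $b_i\ge0$ with $\sum_ib_i\le15\,\mathrm{OPT}$ such that $\mathbb E\,\mathrm{cost}(P_i,C^{(1)}\cup C^{(2)})\le h_ib_i$ for all $i$.*

*Proof.* Let $V=\sum_lY_l$, which is nondecreasing in time. Write $V(s)$, $U_i(s)$ and $\Phi(s)$ for the values just before draw $s\ge2$, where $\Phi(s)\ge\mathrm{OPT}>0$ is the total cost. Under the plain rule, only draws from settled clusters are wasted. Draw $s$ is thus wasted with conditional probability at most $V(s)/\Phi(s)$. In particular, $V(s)>0$ at every wasted draw.

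Since $U_i$ is nonincreasing and $V$ is nondecreasing,
$$\mathbb E\Big[\frac{WU_i}{V}\Big]\le\mathbb E\sum_{s\text{ wasted}}\frac{U_i(s)}{V(s)}\le\mathbb E\sum_{s=2}^k\frac{U_i(s)}{\Phi(s)}\le h_i.$$
The last step holds because $U_i(s)/\Phi(s)$ is the conditional probability that draw $s$ settles $P_i$.

Put $v_i=\mathbb E[VI_i/W]$. Then $\sum_iv_i\le\mathbb E\,V\le5\,\mathrm{OPT}$, and Cauchy–Schwarz gives $(\mathbb E\sqrt{U_i})^2\le h_iv_i$. The cost of $P_i$ in the pool is at most $Y_i^{(1)}+Y_i^{(2)}+\min(U_i^{(1)},U_i^{(2)})$. By (3) and (7), we may take $b_i=10\phi_i+v_i$. ∎

**Lemma B.2.** *For each $i$ there is an event $L_i$, determined by one run and auxiliary coins, such that $\Pr(L_i)\ge h_i/47$ and $\mathbb E[\mathrm{cost}(P_i,C)\,\mathbf 1_{L_i}]\le2\phi_i\Pr(L_i)$.*

*Proof.* Condition on the past, with current centers $C'$, and on the next draw $x$ being the first one from $P_i$. If $C'$ is empty, or if $\mathrm{cost}(P_i,C')\le2\phi_i$, declare that $L_i$ occurs. The expected cost of $P_i$ after the draw is then at most $2\phi_i$.

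Otherwise, let $r=D(\mu_i,C')$ and $Q=\{y\in P_i:D(y,C')>r/2\}$. A point $y\in P_i\setminus Q$ satisfies $\|y-\mu_i\|\ge r-D(y,C')\ge D(y,C')$. Every point of $P_i$ therefore satisfies $D(y,C')\le\|y-\mu_i\|+r\,\mathbf 1_Q(y)$, and Minkowski's inequality gives
$$\sqrt{\mathrm{cost}(P_i,C')}\le\sqrt{\phi_i}+r\sqrt{|Q|}.$$
Since $\mathrm{cost}(P_i,C')>2\phi_i$, we obtain
$$\frac{r^2|Q|/4}{\mathrm{cost}(P_i,C')}\ge\frac{(1-1/\sqrt2)^2}{4}>\frac1{47}.$$

If $x\in Q$, declare that $L_i$ occurs with probability $r^2/(4D(x,C')^2)$. Then $L_i$ has conditional probability at least $1/47$, and given $L_i$ the point $x$ is uniform on $Q$. Serve $Q$ by $x$ and the rest of $P_i$ by $C'$. Applying (1) to $Q$, the expected cost is at most
$$2\sum_{y\in Q}\|y-\mu_i\|^2+\sum_{y\in P_i\setminus Q}\|y-\mu_i\|^2\le2\phi_i.$$
Later draws can only lower this cost. ∎

Now fix $i$. If $L_i$ occurs in one of the runs $3,\dots,t$, serve $P_i$ with the first such run. Otherwise, serve it with runs $1$ and $2$. By independence,
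$$\mathbb E\,\mathrm{cost}(P_i,S)\le2\phi_i+(1-h_i/47)^{t-2}\,h_ib_i\le2\phi_i+\frac{47\,b_i}{t-1},$$
where we used $p(1-p)^{t-2}\le1/(t-1)$ for $p\in[0,1]$. Summing over $i$ proves the upper bound.

### B.2 Lower bound

**The reservoir.** All our hard instances contain a large simplex that attracts wasted draws, as in Kaplan & Naori (2026) and Reddy (2026). Let $F$ be a finite multiset occupying $k-1$ distinct nonzero locations, called *sites*. Add a *reservoir* of $N>k$ points $e_l/\sqrt{2N}$, where the $e_l$ are orthonormal and orthogonal to $F$. The resulting dataset has $0<\mathrm{OPT}\le1/2$, since we can place centers at the sites and the origin.

Let $N\to\infty$ with $F$, $k$ and $t$ fixed. The first draw lies in the reservoir with probability tending to $1$. When $1\le s\le tk$ reservoir points are centers, the reservoir costs $(N-s)/N\to1$, and each $y\in F$ has squared distance $\|y\|^2+1/(2N)$ from them.

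Record each draw only as "reservoir" or by its site. The law of this finite record converges to a *limit process*, in which the origin acts as the first center and the reservoir always has cost $1$. Expected costs converge as well. Twice the expected cost in the limit process is therefore a lower bound on the worst-case ratio.

**The instance.** Let $F$ consist of $k-1$ orthogonal vectors, one of squared norm $a$ and the others of squared norm $L$. As $L\to\infty$, draws $2,\dots,k-1$ select the $k-2$ distant sites with probability tending to $1$. The last draw then misses the remaining site with probability $1/(1+a)$. If all runs miss it, it costs $a$. Hence
$$R(k,t)\ge2\Big(1+\frac{a}{(1+a)^t}\Big).$$
Taking $a=1/t$ gives at least $2+2/(et)$. Taking $a=1$ and $t=2$ gives $5/2$. ∎

## C Proof of Theorem 5.1

**Reduction to two parts.** Suppose that the theorem holds for $M=2$, and let $C^*$ be optimal for $X$. For $m\ne m'$, condition on the multiset $X^{(m)}\cup X^{(m')}$. Its points are split between the two parts by independent fair coins, so
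$$\mathbb E\,\mathrm{cost}\big(X^{(m)}\cup X^{(m')},S\big)\le55\,\mathbb E\,\mathrm{cost}\big(X^{(m)}\cup X^{(m')},C^*\big).$$
Summing over all pairs counts each point $M-1$ times on both sides. We may thus assume $M=2$.

**Notations.** Let $P_i^{(m)}=P_i\cap X^{(m)}$ have size $n_i^{(m)}$. Put $a_i^{(m)}=\mathrm{cost}(P_i^{(m)},\{\mu_i\})$ and $a^{(m)}=\sum_ia_i^{(m)}$, so that $a^{(1)}+a^{(2)}=\mathrm{OPT}$. We analyze run $m$ with the plain rule on the nonempty sets $P_i^{(m)}$, and write $\mathbb E'$ for expectation given the split.

Let $I_i^{(m)}$ indicate that run $m$ draws no point of $P_i$, including when $P_i^{(m)}$ is empty. Put $W^{(m)}=\sum_iI_i^{(m)}$, which is the number of wasted draws whenever $X^{(m)}$ is nonempty. Finally, put $\pi_i^{(m)}=\mathbb E'[I_i^{(m)}/W^{(m)}]$, so that $\sum_i\pi_i^{(m)}\le1$. For nonempty $P_i^{(m)}$, the bounds (3), (4) and (5) become
$$\mathbb E'Y_i^{(m)}\le5a_i^{(m)},\qquad\mathbb E'\big[W^{(m)}U_i^{(m)}\big]\le5a^{(m)},\qquad\Big(\mathbb E'\sqrt{U_i^{(m)}}\Big)^2\le5a^{(m)}\pi_i^{(m)}.\tag{8}$$
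We also use the following bound for $B\sim\mathrm{Bin}(N,1/2)$:
$$\mathbb E\,\frac1{B+1}=\int_0^1\Big(\frac{1+z}2\Big)^Ndz\le\frac2{N+1}.\tag{9}$$

The next lemma shows that the clusters missed in one part do not tend to be underrepresented in the other.

**Lemma C.1.** *We have $\mathbb E\big[\pi_i^{(1)}\,n_i/(n_i^{(2)}+1)\big]\le2\,\mathbb E\,\pi_i^{(1)}$, and likewise with the parts exchanged.*

*Proof.* Fix the split outside $P_i$. We claim that $\pi_i^{(1)}$ is a nonincreasing function of the set $P_i^{(1)}$. This is immediate if $X^{(1)}\setminus P_i$ is empty. Otherwise, $\pi_i^{(1)}$ is a sum over the sequences of $k$ draws from $X^{(1)}\setminus P_i$. Each term is the probability of the sequence divided by $W^{(1)}$, and $W^{(1)}$ is determined by the sequence. Enlarging $P_i^{(1)}$ keeps the numerator of every sampling probability and does not decrease its denominator. A repeat at cost zero either keeps probability $1$ or becomes impossible. This proves the claim.

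The factor $n_i/(n_i^{(2)}+1)$ is nondecreasing in $P_i^{(1)}$, and its mean is at most $2$ by (9). By the inequality of Harris (1960), a nondecreasing and a nonincreasing function of independent bits have nonpositive covariance. Averaging over the split outside $P_i$ completes the proof. ∎

**Clusters that meet both parts.** Call such clusters *shared*, and put $\rho_i^{(m)}=n_i/n_i^{(m)}$. The triangle inequality, squared and summed over $P_i^{(m)}$, gives
$$n_i^{(m)}D(\mu_i,S)^2\le2a_i^{(m)}+2\,\mathrm{cost}(P_i^{(m)},S)\le2\big(a_i^{(m)}+Y_i^{(m)}+U_i^{(m)}\big).$$
We apply this for the $m$ with the smaller value of $\rho_i^{(m)}U_i^{(m)}$. By (1),
$$\mathrm{cost}(P_i,S)\le\phi_i+2\sum_{m}\rho_i^{(m)}\big(a_i^{(m)}+Y_i^{(m)}\big)+2\sqrt{\rho_i^{(1)}\rho_i^{(2)}U_i^{(1)}U_i^{(2)}}.$$
The runs are independent given the split, and $2\sqrt{a^{(1)}a^{(2)}}\le\mathrm{OPT}$. By (8) and the AM–GM inequality,
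$$\mathbb E'\,\mathrm{cost}(P_i,S)\le\phi_i+12\sum_m\rho_i^{(m)}a_i^{(m)}+\frac52\,\mathrm{OPT}\,\big(\rho_i^{(2)}\pi_i^{(1)}+\rho_i^{(1)}\pi_i^{(2)}\big).$$

Given its size, $P_i^{(m)}$ is a uniform subset of $P_i$, so $\rho_i^{(m)}a_i^{(m)}$ has conditional mean $\phi_i$. The first two terms thus contribute $25\phi_i\Pr(P_i\text{ is shared})$ in expectation. For the last term, use $\rho_i^{(m)}\le2n_i/(n_i^{(m)}+1)$ and Lemma C.1. Its expected total over all shared clusters is at most $\frac52(4+4)\,\mathrm{OPT}=20\,\mathrm{OPT}$.

**Clusters that lie in one part.** Let $N_m$ be the number of clusters contained in $X^{(m)}$. A cluster contained in $X^{(1)}$ costs at most $Y_i^{(1)}+U_i^{(1)}$, and $\mathbb E'Y_i^{(1)}\le5\phi_i$. If $U_i^{(1)}>0$, then $W^{(1)}\ge N_2+1$. Hence (8) gives $\mathbb E'U_i^{(1)}\le5\,\mathrm{OPT}/(N_2+1)$.

Given the set of unshared clusters, say of size $N$, we have $N_2\sim\mathrm{Bin}(N,1/2)$. By (9),
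$$\mathbb E\,\frac{N_1}{N_2+1}=\mathbb E\,\frac{N+1}{N_2+1}-1\le1.$$
The same argument applies to $X^{(2)}$. The unshared clusters therefore have expected total cost at most $\sum_i5\phi_i\Pr(P_i\text{ is unshared})+10\,\mathrm{OPT}$.

Adding the two kinds of clusters gives at most $(25+20+10)\,\mathrm{OPT}$. ∎

## D Proof of Theorem 6.1

**Upper bound.** Use the balanced rule. Inequality (6) holds for runs of any lengths. The short run leaves $W^{(2)}+j$ clusters unsettled. Let $J$ be the $j$ of them with the smallest indices, and let $K$ be the other $W^{(2)}$. Then
$$\sum_i\min\big(U_i^{(1)},U_i^{(2)}\big)\le U_J^{(1)}+\sum_i\sqrt{U_i^{(1)}}\cdot\mathbf 1_{i\in K}\sqrt{U_i^{(2)}}.$$
The set $J$ is independent of the full run, in which $W^{(1)}$ is at least the number of unsettled clusters in $J$. Lemma A.2 therefore gives $\mathbb E\,U_J^{(1)}\le\alpha H_j\,\mathrm{OPT}$.

Since $|K|=W^{(2)}$, the proof of Lemma A.3 applies with $\mathbf 1_{i\in K}$ in place of $I_i$. It gives
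$$\sum_i\Big(\mathbb E\Big[\mathbf 1_{i\in K}\sqrt{U_i^{(2)}}\Big]\Big)^2\le\alpha\,\mathrm{OPT}.$$
By independence, Lemma A.3 and Cauchy–Schwarz over $i$, the remaining sum has expectation at most $\alpha\,\mathrm{OPT}$. Substituting into (6) gives the ratio $\alpha(2+H_j)$.

**Lower bound.** In the limit process of Appendix B.2, take orthogonal sites, $j$ of squared norm $a$ and $k-1-j$ of squared norm $L\to\infty$. With probability tending to $1$, both runs spend draws $2,\dots,k-j$ on the distant sites, and the short run then stops. The full run misses one of the other sites unless all of its last $j$ draws avoid the reservoir. The expected cost of the pool is thus at least
$$1+a\Big(1-\prod_{l=1}^j\frac{la}{1+la}\Big),$$
which tends to $1+H_j$ as $a\to\infty$. ∎

## E Proof of Theorem 6.2

**The instance.** Put
$$h=\lceil\sqrt k\rceil,\qquad\Lambda=\sum_{r=1}^{k-2}\frac1{r+h}=\Big(\frac12+o(1)\Big)\ln k,\qquad a=\frac{\Lambda}{8h}.$$
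For large $k$ we have $ha\ge1$. Take orthonormal vectors $f_0,\dots,f_{k-2}$ and a vector $z$ orthogonal to them. The multiset $F$ consists of a *hub*, which is $h$ copies of $z$, and $k-2$ *satellites*
$$y_l=z+\sqrt{a/5}\,(f_0+2f_l),\qquad l=1,\dots,k-2.$$
Each satellite is at squared distance $a$ from the hub and $8a/5$ from every other satellite. Add the reservoir of Appendix B.2. Call a run *typical* if it starts in the reservoir, draws the hub, and misses at least $h$ satellites.

**Most runs are typical.** Consider the limit process, and let $\|z\|\to\infty$. The second draw then lies in $F$, and afterwards the points of $F$ are served by centers in $F$. Suppose that $r$ draws remain, and that $w$ draws after the first have gone to the reservoir. Exactly $r+w$ sites are undrawn, so the total cost is at most $1+ha+\frac85a(r+w)$.

This total is at most $4ak$, and an undrawn hub costs $ha$. The hub is therefore missed with probability at most $(1-h/(4k))^{k-2}\le e^{-h/8}$.

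While $w<h$, the total cost is at most $4a(r+h)$, so the next draw goes to the reservoir with probability at least $p_r=1/(4a(r+h))$. The final value of $w$ thus stochastically dominates the minimum of $h$ and a sum of independent Bernoulli variables with means $p_1,\dots,p_{k-2}$. This sum has mean $2h$. By the Chernoff bound, $\Pr(w<h)\le e^{-h/4}$.

If the hub is drawn, exactly $w$ satellites are missed. Since $e^{-h/8}+e^{-h/4}<2e^{-\sqrt k/8}$, we can fix large finite values of $\|z\|$ and $N$ for which a run is typical with probability at least $1-2e^{-\sqrt k/8}$.

**Lloyd's algorithm moves the hub's center.** Consider a typical run that misses $w\ge h$ satellites. For large $\|z\|$, the reservoir and $F$ never share a cell. Each drawn satellite forms its own cell. The missed satellites join the cell of the hub, whose center moves to their common centroid $b$.

By convexity, the squared distance from a point of this cell to $b$ is at most its average squared distance to the points of the cell. This average is below $a$ for the hub and below $8a/5$ for a satellite. The cells in $F$ therefore never change again.

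The $f_0$-coordinate of $b-z$ is $\frac{w}{w+h}\sqrt{a/5}\ge\frac12\sqrt{a/5}$. Hence every final center is at squared distance at least $a/20$ from the hub. If all $t$ runs are typical, the hub alone costs at least
$$\frac{ha}{20}=\frac{\Lambda}{160}\ge\frac{\Lambda}{80}\,\mathrm{OPT}\ge\frac{\ln k}{200}\,\mathrm{OPT}$$
for large $k$. A union bound over the runs completes the proof. ∎
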